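# The Trade-off Between Degree and Conservatism in the Matrix Cube Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lall verify a linear matrix inequality on an $m$-dimensional cube by sum-of-squares certificates, and prove that degree $2m$ always suffices. We ask how much of the cube can be lost at lower degree. We show that the worst-case loss at degree $2k$, over matrices of all sizes, is a factor $(m/k)^{1/2-o(1)}$ as $m/k\to\infty$. In particular, quadratic certificates have the same worst-case exponent as the test of Ben-Tal and Nemirovski. The lower bound also holds for ellipsoids, for certificates with $2^{k/2}$ monomials of any degree, and for stability tests that optimize the Lyapunov function.

## 1 Introduction

Our subject is the following question.

**Problem 1.** Let $\Delta=[-1,1]^m$. A *pencil* is a map $G(\delta)=H_0+\sum_{j=1}^m\delta_jH_j$ with real symmetric $n\times n$ coefficients. A *certificate of degree $2k$* for $G$ is an identity
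$$G=S_0+\sum_{j=1}^m(1-\delta_j^2)S_j,$$
where the $S_j$ are symmetric polynomial matrices and $S_0$ is a sum of squares of degree at most $2k$. Find the infimum $\rho(m,k)$ of the numbers $\rho>0$ such that every pencil, of any size, that is positive semidefinite on $\rho\Delta$ has a certificate of degree $2k$.

A certificate proves that $G\ge0$ at the vertices of $\Delta$, and hence on all of $\Delta$. So $\rho(m,k)$ is the largest factor by which these certificates can underestimate the admissible uncertainty. A standard application is the system $\dot x=A(\delta)x$ with $A$ affine. There $G=-A^TP-PA$ for a Lyapunov matrix $P$, and the radius of the cube is a stability margin.

Ben-Tal and Nemirovski [2] test the inequality by seeking matrices $X_j\ge\pm H_j$ with $\sum_jX_j\le H_0$. The conservatism of their test is well understood. Its optimal factor in terms of the matrix size is found in [4]. In terms of $m$ alone the factor is exactly $\sqrt m$, by [3, 5]. Chen and Lall introduced the certificates above and proved the following.

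**Theorem 2** (Chen and Lall [1]). *We have $\rho(m,m)=1$ for all $m$, and $\rho(m,1)=1$ for $m\le2$. Every pencil that passes the test of [2] has a certificate of degree two.*

There is reason to hope that quadratic certificates do much better than $\sqrt m$. They are nearly exact in the experiments of [1], where $m\le 8$. They are also exact on the standard worst case for the older test, as we check in Section 5.1.

General results on sums of squares do not settle the matter. The polynomial kernel method gives upper bounds for matrix polynomials on the sphere [7] and on the vertices of the cube [6]. The optimal rates announced in [8, 9] concern a fixed number of variables and growing degree, which is the opposite regime to ours. Lower bounds in growing dimension are known for related problems. These include separable states [10] and random cubic forms, where the gap at degree four has exponent $1/4$ [11]. Kocurek and Nirkhe [12] prove lower bounds using random Pauli matrices, as we do, but for a noncommutative relaxation of the spectrum of one fixed matrix. Our certificates may contain arbitrary matrices, so a fixed spectrum presents no difficulty to them.

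We determine the exponent of $\rho(m,k)$ at all degrees. Throughout, write
$$\mu=m/k,\qquad L=\exp\sqrt{\log\mu\,\log\log\mu}=\mu^{o(1)}.$$
We prove that
$$L^{-5}\sqrt{m/k}\ \le\ \rho(m,k)\ \le\ \sqrt{m/k}$$
whenever $\mu$ exceeds an absolute constant. The upper bound is a specialization of the kernel method, and our contribution is the lower bound. On the pencils we construct, degree $2k$ improves on the triangle inequality by a factor of at most $L^3$. We also show that guaranteeing a factor $\rho$ takes $\exp(m/\rho^{2+o(1)})$ monomials, even if they are chosen to suit the pencil.

The proof starts from a random constraint system that is hard for scalar sums of squares. This part follows Grigoriev [13], Schoenebeck [14] and Tulsiani [15], with codes of large dual distance as in [16]. As in the clique reduction of [17], we take one parameter for each local solution of each constraint. The resulting bound is a matrix analogue of the clique gaps in [15, 18]. The coefficient of each parameter is a tensor product of Pauli matrices, chosen so that consistent local solutions give commuting coefficients. Substituting these commuting matrices *for the parameters* turns a matrix certificate into a scalar one of low degree.

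## 2 Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. A *density matrix* is a complex positive semidefinite matrix of trace one. Logarithms are natural. For $A\subset\{1,\dots,m\}$, put $\delta^A=\prod_{j\in A}\delta_j$.

A *sum of squares* is a matrix $T^TT$, where $T$ is a real polynomial matrix with any number of rows. The polynomials vanishing at the vertices of $\Delta$ form the ideal generated by the $1-\delta_j^2$. Hence $G$ has a certificate of degree $2k$ exactly when
$$G(\delta)=T(\delta)^TT(\delta)\quad\text{for all }\delta\in\{-1,1\}^m,\qquad T(\delta)=\sum_{A\in\mathcal B}T_A\delta^A,\tag{1}$$
for a family $\mathcal B$ of sets of size at most $k$. The multipliers $S_1,\dots,S_m$ can then be taken of degree at most $2k-2$, so $k=1$ gives the set $\mathcal X_3$ of [1]. If (1) holds with sets of arbitrary size, we say that $G$ has a *certificate with $|\mathcal B|$ monomials*.

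**Definition 3.** Let $U=(U_1,\dots,U_m)$ be commuting matrices in $\mathbb S^n$. For a polynomial matrix $F=\sum_\alpha F_\alpha\delta^\alpha$ with $n$ columns, put $F[U]=\sum_\alpha F_\alpha U_1^{\alpha_1}\cdots U_m^{\alpha_m}$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be a common orthonormal eigenbasis of $U$, with joint eigenvalues $\lambda_1,\dots,\lambda_n\in\mathbb R^m$. If $F$ is $n\times n$ and $T$ has $n$ columns, then*
$$\operatorname{tr}F[U]=\sum_a\xi_a^TF(\lambda_a)\xi_a,\qquad \|T[U]\|_F^2=\sum_a\|T(\lambda_a)\xi_a\|_2^2 .$$
*In particular, if all $U_j^2=I$ and $F=T^TT$ at the vertices of $\Delta$, then $\operatorname{tr}F[U]=\|T[U]\|_F^2$.*

*Proof.* We have $F[U]\xi_a=F(\lambda_a)\xi_a$, and likewise for $T$. If all $U_j^2=I$, then each $\lambda_a$ is a vertex. ∎

We also use complex functions on $\mathbb F_3^N$. Let $\zeta=e^{2\pi\mathrm i/3}$. The characters $\chi_w(y)=\zeta^{\langle w,y\rangle}$ form a basis of these functions. The *weight* $|w|$ is the number of nonzero coordinates of $w$. A function has *degree at most $d$* if it lies in the span of the $\chi_w$ with $|w|\le d$. A function of $d$ coordinates has degree at most $d$, and degree is subadditive under products.

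## 3 Certificates of bounded degree

We begin with the upper bound. The proof is the kernel argument of Slot and Laurent [6], which becomes very short for a pencil.

**Theorem 5.** *Let $1\le k\le m/2$. If $G\ge0$ on $\sqrt{m/k}\,\Delta$, then $G$ has a certificate of degree $2k$.*

*Proof.* Let $v$ be uniform on $\{-1,1\}^m$. The polynomials $e_l(v)=\binom ml^{-1/2}\sum_{|A|=l}v^A$ are orthonormal. The expectation $\mathbb E[e_le_{l'}\sum_jv_j]$ vanishes unless $|l-l'|=1$, and for $l'=l-1$ it equals $a_l=\sqrt{l(m-l+1)}$. Set $e_{-1}=0$ and
$$a=\sqrt{a_k^2+a_{k-1}^2},\qquad u=\frac1{\sqrt2}\Big(e_{k-1}+\frac{a_ke_k+a_{k-1}e_{k-2}}{a}\Big).$$
Then $\mathbb Eu^2=1$, and by symmetry $\mathbb E[u^2v_j]=\theta$ for every $j$, where $\theta=a/m$. Since
$$a^2=km+(k-1)(m-2k+2)\ge km,$$
we have $1/\theta\le\sqrt{m/k}$. Thus $G(v/\theta)\ge0$ for every vertex $v$, and
$$S_0(\delta)=\mathbb E\big[u(v_1\delta_1,\dots,v_m\delta_m)^2\,G(v/\theta)\big]$$
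is a sum of squares of degree at most $2k$. At a vertex $\delta$, the change of variables $v_j\mapsto v_j\delta_j$ gives $S_0(\delta)=G(\delta)$. ∎

The exact certificate of [1] is the same expression with $u=2^{-m/2}\prod_j(1+v_j)$ and $\theta=1$.

One might try to save work by using a few well-chosen monomials of high degree. The next lemma reduces such certificates to low degree by a random restriction.

**Lemma 6.** *Suppose the pencil $F=F_0+\sum_j\delta_jF_j$ has a certificate with at most $2^{k/2}$ monomials, and let $p_1,\dots,p_m\ge0$. There is a set $J$ with $\sum_{j\in J}p_j\ge\frac12\sum_jp_j$ such that $F_0+\sum_{j\in J}\delta_jF_j$ has a certificate of degree $2k$.*

*Proof.* Write $F$ as in (1), and let $J$ be a uniformly random subset of $\{1,\dots,m\}$. The inequality for the $p_j$ holds for $J$ or for its complement, so it has probability at least $1/2$.

There are at most $2^{k-1}$ pairs $\{A,A'\}$ in $\mathcal B$. A symmetric difference $A\triangle A'$ of size greater than $k$ lies in $J$ with probability at most $2^{-k-1}$. We may therefore fix $J$ that satisfies the inequality and contains no such difference.

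Partition $\mathcal B$ according to the value of $A\setminus J$, and choose a member $A_\Gamma$ of each class $\Gamma$. Put $T_\Gamma=\sum_{A\in\Gamma}T_A\delta^{A\triangle A_\Gamma}$. Each set $A\triangle A_\Gamma$ here lies in $J$, so $\deg T_\Gamma\le k$. Averaging $F=T^TT$ over the coordinates outside $J$ removes the cross terms between classes. It leaves $F_0+\sum_{j\in J}\delta_jF_j=\sum_\Gamma T_\Gamma^TT_\Gamma$ at every vertex. ∎

## 4 Tightness of the upper bound

Given $H_1,\dots,H_m$, write
$$G_r(\delta)=I-r\sum_{j=1}^m\delta_jH_j .$$
If all $\|H_j\|\le1$, the triangle inequality shows that $G_r\ge0$ on $\Delta$ for $0\le r\le1/m$. We now construct coefficients for which certificates prove little more than this, although much more is true.

**Theorem 7.** *There is an absolute constant $\mu_0$ with the following property. For all positive integers $m,k$ with $\mu=m/k\ge\mu_0$, there are $H_1,\dots,H_m\in\mathbb S^n$ with $\|H_j\|\le1$ and $n\le2^{kL^2}$ such that:*

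*(a) For all $\delta\in\mathbb R^m$, we have $\big\|\sum_j\delta_jH_j\big\|\le L^2\sqrt k\,\|\delta\|_2$.*

*(b) Let $P\in\mathbb S^n$ be positive definite. If $PG_r+G_rP$ has a certificate of degree $2k$, or a certificate with at most $2^{k/2}$ monomials, then $r\le L^3/m$.*

We first describe the matrices. The proof then rests on three lemmas.

**Parameters.** Put $\ell=\log\mu$ and
$$h=\Big\lceil\sqrt{\ell/\log\ell}\,\Big\rceil,\quad K=\lceil5\ell\rceil,\quad D=Kk,\quad N_0=\lceil17K^2k\,\mu^{1/h}\rceil,\quad N=KN_0 .$$

We need a subspace $\mathcal C\subset\mathbb F_3^K$ of size $q\le(2K+1)^{2h}$ such that every nonzero vector in $\mathcal C^\perp$ has weight at least $2h+1$. The Gilbert–Varshamov argument provides one. Let $d$ be least with $3^d>(2K+1)^{2h-1}$. Choose $K$ columns in $\mathbb F_3^d$ in turn, so that none is a linear combination of at most $2h-1$ earlier ones. This excludes at most $(2K+1)^{2h-1}$ vectors at each step. Let $\mathcal C$ be the row space of the resulting matrix.

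Put $M=\lfloor m/q\rfloor$. As $\mu\to\infty$ we have $q\le L^{2+o(1)}$, $N\le kL^{1+o(1)}$ and $\ell=L^{o(1)}$, uniformly in $k$. We take $\mu_0$ so large that $K\ge3$ and
$$4q\le L^3,\qquad N+1\le kL^2,\qquad 18qN(1+\ell)\le kL^4,\qquad 5k\le N\le \frac m{2q}\le M.\tag{2}$$

**Constraints.** Divide $N$ *sites* into $K$ blocks of size $N_0$. For each $i=1,\dots,M$, choose a uniformly random site $s_{il}$ in each block $l$, and a uniformly random $b_i\in\mathbb F_3^K$. All choices are independent. For $y\in\mathbb F_3^N$, write $y^{(i)}=(y_{s_{i1}},\dots,y_{s_{iK}})$.

For $c\in\mathcal C$, let $z_{i,c}(y)$ be the indicator of $y^{(i)}=b_i+c$. It has degree at most $K$. The sum $g_i=\sum_{c\in\mathcal C}z_{i,c}$ is the indicator of the constraint $y^{(i)}\in b_i+\mathcal C$.

**Matrices.** Index the Pauli matrices by $\mathbb F_3$:
$$\sigma_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\sigma_1=\begin{bmatrix}0&-\mathrm i\\ \mathrm i&0\end{bmatrix},\qquad\sigma_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
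Let $Y_{i,c}$ be the tensor product on $(\mathbb C^2)^{\otimes N}$ with the factor $\sigma_{(b_i+c)_l}$ at site $s_{il}$, for each $l$, and the identity at all other sites. Put
$$H_{i,c}=\begin{bmatrix}\operatorname{Re}Y_{i,c}&-\operatorname{Im}Y_{i,c}\\ \operatorname{Im}Y_{i,c}&\operatorname{Re}Y_{i,c}\end{bmatrix}\in\mathbb S^n,\qquad n=2^{N+1}.$$
This passage to real matrices preserves real linear combinations, products and operator norms. In particular $H_{i,c}^2=I$. Number the pairs $(i,c)$ by $j=1,\dots,Mq$. For $Mq<j\le m$, put $H_j=0$ and $z_j=0$.

If $z_{i,c}(y)=1$, then the factor of $Y_{i,c}$ at each site $s$ is either $I$ or $\sigma_{y_s}$. Hence
$$\text{for each }y,\text{ the matrices }H_j\text{ with }z_j(y)=1\text{ commute.}\tag{3}$$

The first two lemmas are the argument of [13–16], with the parameters that we need. A *combination* is a tuple $u=(u_1,\dots,u_M)$ of vectors in $\mathcal C^\perp$. Its *length* is the number of nonzero $u_i$. Define $\Sigma u\in\mathbb F_3^N$ and $\phi(u)\in\mathbb F_3$ by
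$$\langle\Sigma u,y\rangle=\sum_i\langle u_i,y^{(i)}\rangle\ \text{ for all }y,\qquad\phi(u)=\sum_i\langle u_i,b_i\rangle .$$
Both are linear in $u$.

**Lemma 8.** *With probability at least $3/4$, every combination $u$ of length at most $6D$ satisfies $\operatorname{length}(u)\le|\Sigma u|$.*

*Proof.* Fix $t$ constraints, with $1\le t\le6D$, and reveal their $Kt$ sites in order. Call a choice a *repeat* if its site has already appeared. Given the earlier choices, a repeat has probability at most $t/N_0$. So the probability that some set of $t$ constraints has at least $ht$ repeats is at most
$$\binom Mt\binom{Kt}{ht}\Big(\frac t{N_0}\Big)^{ht}\le\Big[\frac{eM}t\Big(\frac{eKt}{N_0}\Big)^h\Big]^t .$$
The bracket is nondecreasing in $t$. Since $6e<17$, its value at $t=6D$ is at most $eM/(6D\mu)\le e/(6K)\le1/5$. The sum of these probabilities over $t$ is therefore at most $1/4$.

Suppose that none of these events occurs, and let $u$ have length $t\le 6D$. Its nonzero vectors $u_i$ have at least $(2h+1)t$ nonzero entries in total. A site shared by $d\ge2$ of these $t$ constraints causes $d-1$ repeats and carries at most $d\le2(d-1)$ entries. So at most $2ht$ of the entries lie at shared sites. At least $t$ entries remain, and they cannot cancel in $\Sigma u$. ∎

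**Lemma 9.** *Suppose the conclusion of Lemma 8 holds. There is a linear functional $\widetilde{\mathbb E}$ on the functions on $\mathbb F_3^N$ such that $\widetilde{\mathbb E}1=1$ and*

*(i) $\widetilde{\mathbb E}|f|^2\ge0$ whenever $\deg f\le D$;*

*(ii) $\widetilde{\mathbb E}(g_if)=\widetilde{\mathbb E}f$ for all $i$, whenever $\deg f\le2D$.*

*Proof.* Call $w$ *derivable* if $w=\Sigma u$ for a combination $u$ of length at most $3D$. This $u$ is unique, by Lemma 8 applied to the difference of two candidates. Write $\phi(w)=\phi(u)$. Define $\widetilde{\mathbb E}\chi_w=\zeta^{\phi(w)}$ if $w$ is derivable, and $\widetilde{\mathbb E}\chi_w=0$ otherwise.

Zero is derivable, so $\widetilde{\mathbb E}1=1$. Negatives of derivable vectors are derivable. We also have the following property.

$(*)$ If $w,w'$ are derivable and $|w+w'|\le2D$, then $w+w'$ is derivable and $\phi(w+w')=\phi(w)+\phi(w')$.

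Indeed, the sum of the two combinations has length at most $6D$, and hence at most $2D$ by Lemma 8.

For (i), declare $v\sim v'$ when $v-v'$ is derivable. By $(*)$ this is an equivalence relation on the vectors of weight at most $D$. Choose $v_\Gamma$ in each class $\Gamma$. For $f=\sum_{|v|\le D}f_v\chi_v$, property $(*)$ gives
$$\widetilde{\mathbb E}|f|^2=\sum_{v\sim v'}f_v\overline{f_{v'}}\,\zeta^{\phi(v-v')}=\sum_\Gamma\Big|\sum_{v\in\Gamma}f_v\,\zeta^{\phi(v-v_\Gamma)}\Big|^2\ge0 .$$

For (ii), note that $g_i$ is the average of $\zeta^{-\phi(u)}\chi_{\Sigma u}$ over the combinations $u$ that vanish outside position $i$. Take such a $u$, and let $|w|\le2D$. If $w$ is derivable, its combination has length at most $2D$ by Lemma 8. Then $w+\Sigma u$ is derivable, and $\phi(w+\Sigma u)=\phi(w)+\phi(u)$. If $w$ is not derivable, then neither is $w+\Sigma u$, since otherwise $(*)$ would apply to $w+\Sigma u$ and $-\Sigma u$. In both cases $\widetilde{\mathbb E}(g_i\chi_w)=\widetilde{\mathbb E}\chi_w$. ∎

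The third lemma bounds the norm of the pencil in all directions at once. Up to normalization, the quantity estimated is the commutation index of [19]. We combine the matrix multiplicative weights argument, as used in [20], with sample compression [21].

**Lemma 10.** *Let $N\le M$, and let $Y_1,\dots,Y_M$ be independent random Hermitian $2^N\times2^N$ matrices with $\|Y_i\|\le1$. Put $\gamma=N^2/(24M^2)$, and suppose $\mathbb E(\operatorname{tr}WY_i)^2\le\gamma$ for every $i$ and every fixed density matrix $W$. Then, with probability at least $1-2^{1-N}$, all density matrices $W$ satisfy*
$$\sum_{i=1}^M(\operatorname{tr}WY_i)^2\le18N\big(1+\log(M/N)\big).$$

*Proof.* Fix an integer $t$ with $N\le t\le M$, and put $\eta=\sqrt{2N/t}$. For $a\in\mathbb Z^M$, let
$$X_a=\eta\sum_ia_iY_i,\qquad W_a=e^{X_a}/\operatorname{tr}e^{X_a}.$$
We claim that for every density matrix $W$ there is $a$ with $\|a\|_1\le t$ and
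$$|\operatorname{tr}((W-W_a)Y_i)|\le\eta\quad\text{for all }i.\tag{4}$$

Consider $\Phi(a)=\log\operatorname{tr}e^{X_a}-\operatorname{tr}WX_a$. It is nonnegative, because the largest eigenvalue of $X_a$ lies between the two terms. Also $\Phi(0)=N\log 2<N$. If (4) fails, then some $B=\pm Y_i$ has $\operatorname{tr}((W-W_a)B)>\eta$. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ gives
$$\log\operatorname{tr}e^{X_a+\eta B}-\log\operatorname{tr}e^{X_a}\le\log\operatorname{tr}(W_ae^{\eta B})\le\eta\operatorname{tr}W_aB+\eta^2/2 .$$
The last step is Hoeffding's lemma for the spectral distribution of $B$ under $W_a$, which is supported in $[-1,1]$. So changing $a_i$ by $\pm1$ lowers $\Phi$ by more than $\eta^2/2=N/t$. Starting from $a=0$, we reach (4) within $t$ steps. This proves the claim.

Call $a$ *bad* if at least $t$ indices $i$ outside its support have $|\operatorname{tr}W_aY_i|>\eta$. Fix $a$ and condition on the $Y_i$ in its support. This fixes $W_a$. The other indices then exceed $\eta$ independently, each with probability at most $\gamma/\eta^2$.

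There are at most $\binom{2M+t}t\le(3eM/t)^t$ vectors with $\|a\|_1\le t$. The probability that one of them is bad is thus at most
$$\Big(\frac{3eM}t\cdot\frac{eM}t\cdot\frac{\gamma t}{2N}\Big)^t\le\Big(\frac{12\gamma M^2}{N^2}\Big)^t=2^{-t}.$$
With probability at least $1-2^{1-N}$, there is no such bad vector for any $t$ in our range.

In that case, (4) shows that for every $W$ and $t$, fewer than $2t$ indices satisfy $(\operatorname{tr}WY_i)^2>4\eta^2=8N/t$. Arrange these squares in decreasing order. The first $2N-1$ are at most $1$. For $t\ge N$, those in positions $2t$ and $2t+1$ are at most $8N/t$. The total is at most $2N+16N\sum_{t=N}^M1/t$, which gives the bound. ∎

**Proof of Theorem 7.** Fix $c\in\mathcal C$. The matrices $Y_{1,c},\dots,Y_{M,c}$ are independent. Given the sites of constraint $i$, the matrix $Y_{i,c}$ is uniform among the $3^K$ Pauli products on those sites.

Let $W$ be a density matrix, and let $W'$ be its partial trace onto those $K$ sites. On $(\mathbb C^2)^{\otimes K}$ the Pauli products are orthogonal, with squared Frobenius norm $2^K$. Bessel's inequality gives the following estimate, which is known [19]:
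$$\mathbb E(\operatorname{tr}WY_{i,c})^2\le3^{-K}2^K\,\mathbb E\|W'\|_F^2\le(2/3)^K .$$
Moreover $(2/3)^K\le\mu^{-2}\le N^2/(24M^2)$, since $N\ge5k$ and $M\le m$. So Lemma 10 applies.

The probability that its conclusion fails for some $c$ is at most $q2^{1-N}<1/4$, because $q\le3^K$ and $N\ge17K^3$. Fix an outcome for which it holds for every $c$, and for which the conclusion of Lemma 8 also holds. By (2), every density matrix satisfies
$$\sum_{i,c}(\operatorname{tr}WY_{i,c})^2\le18qN(1+\ell)\le kL^4 .$$
The norm of a Hermitian matrix $Y$ is $\max_W|\operatorname{tr}WY|$. Part (a) now follows from the Cauchy–Schwarz inequality.

For (b), take $\widetilde{\mathbb E}$ from Lemma 9 and put $p_j=\widetilde{\mathbb E}z_j$. Since $z_j=z_j^2$, we have
$$p_j\ge0,\qquad\sum_jp_j=\sum_i\widetilde{\mathbb E}g_i=M .$$
We claim that every $n\times n$ pencil $F=F_0+\sum_j\delta_jF_j$ with a certificate of degree $2k$ satisfies
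$$\operatorname{tr}F_0+\sum_jp_j\operatorname{tr}(F_jH_j)\ge0 .\tag{5}$$

Write $F=T^TT$ at the vertices, with $\deg T\le k$. For $y\in\mathbb F_3^N$ and $\epsilon\in\{-1,1\}^m$, define
$$U_j=z_j(y)H_j+(1-z_j(y))\,\epsilon_jI .$$
These symmetric matrices square to $I$, and they commute by (3). Lemma 4 gives
$$\operatorname{tr}F_0+\sum_j\operatorname{tr}(F_jU_j)=\|T[U]\|_F^2 .$$
Averaging over $\epsilon$, we obtain for every $y$
$$\operatorname{tr}F_0+\sum_jz_j(y)\operatorname{tr}(F_jH_j)=\mathbb E_\epsilon\|T[U]\|_F^2 .$$
For fixed $\epsilon$, each entry of $T[U]$ is a real function of $y$ of degree at most $Kk=D$. Applying $\widetilde{\mathbb E}$ and using Lemma 9(i) proves (5).

Now take $F=PG_r+G_rP$. Then $\operatorname{tr}F_0=2\operatorname{tr}P$, and $\operatorname{tr}(F_jH_j)=-2r\operatorname{tr}P$ for $j\le Mq$. For the other indices $p_j=0$. If $F$ has a certificate of degree $2k$, then (5) gives $r\le1/M$. If $F$ has a certificate with at most $2^{k/2}$ monomials, we apply (5) to the restricted pencil of Lemma 6 and get $r\le2/M$. Finally, $2/M\le4q/m\le L^3/m$ by (2). ∎

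We can now answer Problem 1.

**Theorem 11.** *If $m/k\ge\mu_0$, then $L^{-5}\sqrt{m/k}\le\rho(m,k)\le\sqrt{m/k}$.*

*Proof.* The upper bound is Theorem 5. Let $0<\rho<L^{-5}\sqrt{m/k}$, take the matrices of Theorem 7, and put $r=(\rho L^2\sqrt{km})^{-1}$. Part (a) shows that $G_r\ge0$ on $\rho\Delta$. But $r>L^3/m$. By part (b) with $P=I/2$, the pencil $G_r$ has no certificate of degree $2k$, and none with at most $2^{k/2}$ monomials. ∎

The same pencils determine how many monomials a prescribed guarantee requires.

**Corollary 12.** *Fix $\varepsilon\in(0,1)$, let $\rho$ be sufficiently large, and let $m\ge\rho^{2+\varepsilon}$. Every pencil that is positive semidefinite on $\rho\Delta$ has a certificate with at most $\exp(m/\rho^{2-\varepsilon})$ monomials. Some such pencil needs more than $\exp(m/\rho^{2+\varepsilon})$ monomials.*

*Proof.* For the first claim, use Theorem 5 with $k=\lceil m/\rho^2\rceil$. The number of monomials is at most $(em/k)^k\le(e\rho^2)^{2m/\rho^2}$.

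For the second, take $k=\lceil3m/\rho^{2+\varepsilon}\rceil$. Then $\mu\ge\rho^{2+\varepsilon}/4$, so $L^{-5}\sqrt\mu>\rho$ for large $\rho$. The pencil in the preceding proof needs more than $2^{k/2}\ge\exp(m/\rho^{2+\varepsilon})$ monomials. ∎

## 5 Examples

### 5.1 Anticommuting coefficients

The usual worst case for the test of [2] gives no lower bound for Problem 1. Take
$$H_j=\sigma_2^{\otimes(j-1)}\otimes\sigma_0\otimes I^{\otimes(m-j)} .$$
These real matrices anticommute, so $(\sum_j\delta_jH_j)^2=\|\delta\|_2^2I$. The largest $r$ with $G_r\ge0$ on $\Delta$ is therefore $1/\sqrt m$.

The inequalities $X_j\ge\pm rH_j$ force $\operatorname{tr}X_j\ge rn$, so the test of [2] stops at $r=1/m$. On the other hand, at $r=1/\sqrt m$ we have $G_r=\frac12G_r^2$ at every vertex. Quadratic certificates are thus exact here.

### 5.2 Quadratic stability

Take the matrices of Theorem 7 and consider
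$$\dot x=\Big(-I+r\sum_j\delta_jH_j\Big)x=-G_r(\delta)x,\qquad\delta\in\Delta .$$
As in [1], let $R_e$ be the quadratic stability margin. Let $R_s$ and $R_t$ be the margins proved by quadratic certificates and by the test of [2], each optimized over the Lyapunov matrix $P$. For $k=1$, Theorems 2 and 7 give
$$\frac1m\le R_t\le R_s\le m^{-1+o(1)},\qquad R_e\ge m^{-1/2-o(1)} .$$

A Lyapunov matrix that depends polynomially on $\delta$ does not help. Its inequalities are no longer affine, so they must be certified on the whole cube. Let $\mathcal T_k$ be the cone of sums of terms
$$\prod_{j\in J}(1-\delta_j^2)\,T^TT,\qquad |J|+\deg T\le k .$$

**Theorem 13.** *For the matrices of Theorem 7, suppose a symmetric polynomial matrix $P(\delta)$ satisfies $P-I\in\mathcal T_k$ and $PG_r+G_rP\in\mathcal T_k$. Then $r\le L^3/m$.*

*Proof.* This time put $U_j=z_j(y)H_j$. These matrices commute by (3), and $U_j^2=z_jI$. For a term $F$ of the displayed form, Lemma 4 gives
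$$\operatorname{tr}F[U]=\Big\|\prod_{j\in J}(1-z_j)\,T[U]\Big\|_F^2 .$$
The entries inside the norm have degree at most $D$. Hence $\widetilde{\mathbb E}\operatorname{tr}F[U]\ge0$ for all $F\in\mathcal T_k$. In particular, the function $f=\operatorname{tr}P[U]$ has $\widetilde{\mathbb E}f\ge n$. Its degree is at most $2D$.

Let $\xi$ be a common eigenvector of $U$ with joint eigenvalue $\lambda$. Then $\lambda_jH_j\xi=z_j\xi$ for every $j$, so $G_r(\lambda)\xi=(1-r\sum_ig_i)\xi$. By Lemma 4 and Lemma 9(ii),
$$0\le\widetilde{\mathbb E}\operatorname{tr}(PG_r+G_rP)[U]=2\,\widetilde{\mathbb E}\Big[\Big(1-r\sum_ig_i\Big)f\Big]=2(1-rM)\,\widetilde{\mathbb E}f .$$
Thus $r\le1/M\le L^3/m$. ∎

### 5.3 Ellipsoidal uncertainty

After an affine change of variables, an ellipsoid is the unit ball. A certificate of degree $2k$ is now a sum of squares of degree at most $2k$ that equals $G$ on the unit sphere. Define $\rho^\circ(m,k)$ as in Problem 1, with the ball in place of $\Delta$.

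**Theorem 14.** *If $m/k\ge\mu_0$, then $L^{-5}\sqrt{m/k}\le\rho^\circ(m,k)\le2\sqrt{m/k}$.*

*Proof.* Let $0<\rho<L^{-5}\sqrt{m/k}$ and $r=(\rho L^2\sqrt k)^{-1}$. By Theorem 7(a), $G_r\ge0$ on the ball of radius $\rho$. The unit sphere contains the vertices of $\Delta/\sqrt m$. So a certificate for $G_r$ on the sphere would give one for $G_{r/\sqrt m}$ on the cube. This contradicts Theorem 7(b), since $r/\sqrt m>L^3/m$.

The upper bound is the kernel argument of [7]. Let $v$ be uniform on the sphere, and let $\pi_0,\pi_1,\dots$ be the orthonormal Gegenbauer polynomials for the law of $v_1$. Put $u=(\pi_{k-1}+\pi_k)/\sqrt2$. Their three-term recurrence gives
$$\theta:=\mathbb E[v_1u(v_1)^2]=\sqrt{\frac{k(k+m-3)}{(2k+m-2)(2k+m-4)}}\ \ge\ \frac12\sqrt{\frac km}.$$
If $G\ge0$ on the ball of radius $1/\theta$, then $\mathbb E[u(v^T\delta)^2G(v/\theta)]$ is a sum of squares of degree at most $2k$. By rotational symmetry it equals $G(\delta)$ on the unit sphere. ∎

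## 6 Conclusions

Uniformly in the matrix size, certificates of degree $2k$ for the matrix cube problem lose a factor $(m/k)^{1/2-o(1)}$. No fixed degree improves the exponent of the Ben-Tal–Nemirovski test, and a constant factor requires degree linear in $m$. The lower bound persists if the monomials are adapted to the pencil or the Lyapunov function is optimized.

These are asymptotic worst-case statements, proved with large random matrices. They are consistent with the accuracy observed in [1] for small systems. Our upper and lower bounds differ by the subpolynomial factor $L^5$, and we do not know whether it can be replaced by a constant.
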